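# Convergence theorems for Newton-iterative methods without a stabilizing initial guess: Riccati equations and convex systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for Newton-iterative methods usually require a good initial guess and convergent inner iterations. We remove both requirements for two classes of equations, provided that each inner iteration starts from the current iterate and that the number of inner steps is bounded, or grows only as the residual tends to zero. First, for a stabilizable and detectable continuous-time algebraic Riccati equation, the Newton-ADI method converges to the stabilizing solution from every positive semidefinite matrix, without a line search. The shifts need only lie in a compact subset of the open right half-plane and keep a fixed distance from the current closed-loop spectrum. Second, consider a convex system that has a solution above a strict subsolution, and whose Jacobians have weak regular splittings with one fixed splitting matrix. Every under-relaxation of the inner iteration gives convergence from every point above that subsolution. Without under-relaxation this is false, already in two unknowns. In both classes Newton's method itself can miss the solution from such starting points.

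**Key words:** nonlinear equations; Newton-iterative methods; global convergence; algebraic Riccati equation; Newton-Kleinman method; ADI iteration; weak regular splitting

## 1 Introduction

A Newton-iterative method for the system of nonlinear equations

$$f(x)=0 \tag{1}$$

applies $M_k\geqslant1$ steps of a splitting method to each Newton equation:

$$s_k^j=s_k^{j-1}-P_{kj}^{-1}\bigl(f'(x_k)s_k^{j-1}+f(x_k)\bigr),\quad j=1,\dots,M_k,\qquad x_{k+1}=x_k+s_k^{M_k}. \tag{2}$$

Throughout we take $s_k^0=0$, so that the inner iteration is warm-started at $x_k$. The process stops if $f(x_k)=0$. The numbers $M_k$ may be chosen in any way subject to

$$M_k\leqslant\psi(\|f(x_k)\|)\quad\text{for some nonincreasing }\psi:(0,\infty)\to[1,\infty). \tag{3}$$

Every bounded sequence satisfies Eq.(3), and so does every inner stopping test with a cap on the number of steps.

These methods are classical [1,2]. Ypma [3] and Wu [4] studied them, with approximate Jacobians allowed, as inexact Newton and inexact Newton-like methods. Corollary 4.3 of Ref.[4] gives convergence when $x_0$ lies in a small ball around the solution and the inner iteration matrices satisfy $\|H_k^{M_k}\|\leqslant\nu<1$. We ask when both hypotheses can be dropped. The inner iteration may then diverge, so its result can no longer be treated as an approximate Newton step.

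A prominent instance of Eq.(2) is the Newton-ADI method for algebraic Riccati equations. Kleinman's theorem [5] on the exact Newton method needs a stabilizing initial guess. The inexact theory of Feitzinger, Hylla and Sachs [6] needs, in addition, matrix inequalities for the inner residuals. Benner et al. [7] add a line search, and identify the limit under a stability assumption on the iterates. Warm starts are used in Refs.[8,9]. A stabilizing guess can be avoided by running a preliminary phase [10], or by using other iterations such as those of Riccati-ADI type [11,12]. To our knowledge, convergence of the Newton-ADI method itself from an arbitrary positive semidefinite guess has not been proved.

For convex systems, Ortega and Rheinboldt [13] proved monotone convergence from a point with $f(x_0)\geqslant0$, and Moré [14] obtained global results for Jacobians with nonnegative inverses. In dynamic programming, Eq.(2) appears as modified policy iteration. It is known to converge from a monotone start [15,16], or from any start under a contraction hypothesis [17]. For average-cost problems, van der Wal [18] combined a monotone residual bound with an aperiodicity transformation. Murthy, Moharrami and Srikant [19] gave a multiplicative version for finitely many irreducible policies. We borrow both devices. In our setting they give convergence once the iterates are known to be bounded, and the main work is to prove that they are.

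We obtain the following results under Eq.(3).

- For a stabilizable and detectable Riccati equation, the warm-started Newton-ADI method converges from every $X_0\succeq0$, if the shifts lie in a compact subset of the open right half-plane and stay away from the closed-loop eigenvalues (Theorem 4.1).
- For a convex system with $f(a)<0$, a solution above $a$, and weak regular splittings with a fixed splitting matrix, the under-relaxed method converges from every $x_0\geqslant a$ (Theorem 4.2). The Jacobians may be singular or reducible. Under-relaxation cannot be omitted (Example 4.5).

Section 2 describes the two methods and their local behaviour. Section 3 proves boundedness, and Section 4 derives the convergence theorems.

Below, $^*$ is the conjugate transpose, $|x|$ the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. Unless otherwise stated, $\|\cdot\|$ is the spectral norm. We write $\preceq$ for the order of Hermitian matrices, while $\leqslant$ and $<$ are componentwise. A matrix is stable if its eigenvalues have negative real parts.

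## 2 Newton-iterative methods

**Riccati equations.** Let $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, $G=BB^*$ and $Q=C^*C$. We seek a Hermitian solution of

$$R(X)\equiv A^*X+XA+Q-XGX=0. \tag{4}$$

We always assume that $(A,B)$ is stabilizable and $(C,A)$ is detectable, and use the following standard fact.

**Theorem 2.1**[20] Eq.(4) has exactly one positive semidefinite solution $X_*$, and $F_*=A-GX_*$ is stable.

With $F_k=A-GX_k$ we have

$$R(X_k+S)=R(X_k)+F_k^*S+SF_k-SGS. \tag{5}$$

The Newton-ADI method sets $S^0=0$, solves

$$(\sigma I-F_k)^*S^j(\sigma I-F_k)=(\bar\sigma I+F_k)^*S^{j-1}(\bar\sigma I+F_k)+2\,\mathrm{Re}\,\sigma\;R(X_k) \tag{6}$$

with $\sigma=\sigma_{kj}$ for $j=1,\dots,M_k$, and puts $X_{k+1}=X_k+S^{M_k}$. This is Eq.(2) for $f=-R$, with $P_{kj}S=(\sigma I-F_k)^*S(\sigma I-F_k)/(2\,\mathrm{Re}\,\sigma)$. The step is undefined when $\sigma$ is an eigenvalue of $F_k$. We therefore require, for some compact set $\Sigma\subset\{\mathrm{Re}\,\sigma>0\}$ and some $\delta>0$,

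$$\sigma_{kj}\in\Sigma,\qquad \operatorname{dist}(\sigma_{kj},\operatorname{spec}F_k)\geqslant\delta\qquad\text{for all }k,j. \tag{7}$$

When discussing one outer step we drop the index $k$ and write $X_+=X_{k+1}$, $S=X_+-X$, $E=X-X_*$. Define

$$a_j=2\,\mathrm{Re}\,\sigma_j,\qquad \Psi_j=(\sigma_jI-F)^{-1},\qquad \Phi_j=(\bar\sigma_jI+F)\Psi_j=a_j\Psi_j-I,$$

$$\Phi=\Phi_1\cdots\Phi_M,\qquad \Theta_j=\Psi_j\Phi_{j+1}\cdots\Phi_M,\qquad \Pi(Y)=\sum_{j=1}^Ma_j\Theta_j^*Y\Theta_j.$$

Then $S=\Pi(R(X))$, and $\Pi$ preserves semidefiniteness. The next lemma collects the usual ADI error and residual identities.

**Lemma 2.2** With $W=\Pi(Q+XGX)$,

$$X_+=\Phi^*X\Phi+W, \tag{8}$$

$$R(X_+)=\Phi^*R(X)\Phi-SGS, \tag{9}$$

$$E_+=\Phi^*E\Phi+\Pi(EGE). \tag{10}$$

**Proof** Expansion gives $a_j\Psi_j^*(F^*Y+YF)\Psi_j=\Phi_j^*Y\Phi_j-Y$. Since the factors are functions of $F$, they commute, and summation gives

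$$\Pi(F^*Y+YF)=F^*\Pi(Y)+\Pi(Y)F=\Phi^*Y\Phi-Y.$$

Eq.(9) now follows from Eq.(5). Eqs.(8) and (10) follow from

$$R(X)=F^*X+XF+Q+XGX=F^*E+EF+EGE. \qquad\square$$

*We may assume that $Q\succ0$ and $X_0\succ0$.* Indeed, choose $L$ with $A-LC$ stable, and let $Y\succ0$ solve $(A-LC)^*Y+Y(A-LC)=-I$. Then

$$A^*Y+YA\preceq-\tfrac12I+2\|YL\|^2Q,$$

so $R(-\varepsilon Y)\succ0$ for small $\varepsilon>0$. In the unknown $X+\varepsilon Y$, Eq.(4) becomes the Riccati equation with coefficients $A+\varepsilon GY$, $B$ and $R(-\varepsilon Y)$. This substitution preserves stabilizability and changes neither $F_k$, nor the residuals, nor Eq.(6). We use this normalization in all proofs.

Now $W\succeq a_M\Psi_M^*Q\Psi_M\succ0$, so every $X_k$ is positive definite. Let $c_k$ be the least $c\geqslant0$ with $R(X_k)\preceq cX_k$. By Eqs.(8) and (9),

$$R(X_{k+1})\preceq c_k(X_{k+1}-W_k). \tag{11}$$

Thus $c_k$ is nonincreasing. Since $F_k^*X_k+X_kF_k\preceq R(X_k)\preceq c_0X_k$, all eigenvalues of $F_k$ have real part at most $c_0/2$.

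**Convex systems.** Let $D=\{x\in\mathbb R^n:x\geqslant a\}$. We make the following assumption.

**(C)** The map $f$, with values in $\mathbb R^n$, is continuously differentiable in a neighbourhood of $D$, and its components are convex on $D$. Moreover, $f(a)<0$, $f(x_*)=0$ for some $x_*\in D$, and there is a nonsingular matrix $P$ with

$$P^{-1}\geqslant0,\qquad I-P^{-1}f'(x)\geqslant0\quad\text{for all }x\in D. \tag{12}$$

For example, Eq.(12) holds with a multiple of $I$ if the Jacobians have nonpositive off-diagonal entries and their diagonals are bounded above. The under-relaxed method is Eq.(2) with $P_{kj}=P/\omega$ for a fixed $\omega\in(0,1)$.

Translate so that $a=0$, and put $T(x)=x-\omega P^{-1}f(x)$ and $\theta=1-\omega$. Then $T'(x)\geqslant\theta I$, $q\equiv T(0)>0$, and by concavity

$$T(y)\leqslant T(x)+T'(x)(y-x),\qquad x,y\in D. \tag{13}$$

List the points $x_k+s_k^j$, $0\leqslant j<M_k$, in order as $y_0,y_1,\dots$, and call $t$ an *outer index* if $j=0$. During the $k$th outer step,

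$$y_{t+1}=q_t+H_ty_t,\qquad H_t=T'(x_k),\qquad q_t=T(x_k)-H_tx_k\geqslant q. \tag{14}$$

Hence the iterates stay in $D$, and after discarding one outer step we have $y_0>0$. At an outer index, $y_{t+1}=T(y_t)$.

We always have $y_{t+2}\leqslant q_t+H_ty_{t+1}$. This follows from Eq.(13) if $t+1$ is an outer index, and is an equality otherwise. Therefore, for $\lambda\geqslant1$,

$$\lambda y_{t+1}-y_{t+2}\geqslant H_t(\lambda y_t-y_{t+1})+(\lambda-1)q. \tag{15}$$

Let $\lambda_t$ be the least $\lambda\geqslant1$ with $y_{t+1}\leqslant\lambda y_t$. By Eq.(15), $\lambda_t$ is nonincreasing. With $\Lambda=\lambda_0$ we obtain $\theta y_t\leqslant y_{t+1}\leqslant\Lambda y_t$.

Put $H_*=T'(x_*)$. Eq.(13) gives $H_*x_*\leqslant x_*-q$. Thus $x_*>0$, and for convex systems we use the norm $\|y\|=\max_i|y_i|/(x_*)_i$ and its subordinate matrix norm. Then $\rho\equiv\|H_*\|<1$, and Eq.(13) gives

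$$\|T(y)\|\leqslant1+\rho\|y\|,\qquad y\in D. \tag{16}$$

Any zero $x\in D$ of $f$ satisfies $x-x_*\leqslant H_*(x-x_*)$, whence $x\leqslant x_*$. By symmetry, $x_*$ is the only zero in $D$.

**Local behaviour.** The next lemma applies to both methods, with $x_k$ standing also for $X_k$. Its first part is a local estimate of the kind found in Refs.[3,4].

**Lemma 2.3** (i) There are a norm and $\beta<1$ such that, for $x_k$ near $x_*$ and every $M_k$,

$$\|x_{k+1}-x_*\|\leqslant\bigl(\beta^{M_k}+\varepsilon(x_k)\bigr)\|x_k-x_*\|. \tag{17}$$

Here $\varepsilon(x)\to0$ as $x\to x_*$, and $\varepsilon(x)=O(\|x-x_*\|)$ if $f'$ is Lipschitz near $x_*$.

(ii) If Eq.(3) holds and $\{M_k\}$ is unbounded, then $x_k\to x_*$.

**Proof** (i) In the Riccati case, choose coordinates with $F_*+F_*^*\prec0$. Since $I-\Phi_j^*\Phi_j=-a_j\Psi_j^*(F+F^*)\Psi_j$, we have $\|\Phi_j\|\leqslant\beta<1$ near $X_*$, uniformly on $\Sigma$. Then $\|\Theta_j\|=O(\beta^{M-j})$, and Eq.(10) gives Eq.(17).

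In the convex case, $\|H_t\|\leqslant\beta<1$ for $x_k$ near $x_*$, and $y_{t+1}-x_*=H_t(y_t-x_*)+d$. Here $d=T(x_k)+T'(x_k)(x_*-x_k)-T(x_*)$ is a Taylor remainder. Summing a geometric series gives Eq.(17).

(ii) By Eq.(3), $f(x_k)\to0$ along a subsequence. In the convex case this subsequence is bounded by Eq.(16). In the Riccati case $F_*^*E+EF_*=R(X)+EGE\succeq R(X)$, so

$$0\preceq X\preceq X_*-\int_0^\infty e^{tF_*^*}R(X)e^{tF_*}\,dt,$$

and it is bounded again. By uniqueness the subsequence tends to $x_*$. Part (i) then gives convergence of the whole sequence. $\square$

## 3 Boundedness of the iterates

In this section $M_k\leqslant\bar M$ for all $k$.

The Newton-ADI method is not a contraction for large $X$. If $n=1$ and $B=1$, then $X_+-X\to-\sum_ja_j$ as $X\to\infty$. In higher dimensions this bounded decrease has to compete with geometric growth along unstable modes. Nor does a Cayley transformation reduce the method to modified policy iteration, because $B^*X_k$ is in general not the minimizing gain of the transformed problem.

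We construct a Lyapunov function that, roughly speaking, measures only the modes faster than a frequency $r$. Its increments are hard to control when $r$ is comparable to a closed-loop eigenvalue, so we average over $\log r$.

**Proposition 3.1** Suppose that $(A,B)$ is controllable, $Q\succ0$, $X_0\succ0$ and Eq.(7) holds. Then $\{X_k\}$ is bounded.

**Proof** Put $c=c_0$ and $r_0=1+c+\|A\|+2\max_\Sigma|\sigma|$. For an iterate $X$ and $r\geqslant r_0$ define

$$\gamma=\operatorname{tr}B^*XB,\qquad N=(rI-F)^{-1}B,\qquad \mu(r)=r\operatorname{tr}N^*XN,$$

$$U(X,r)=\gamma-2r\log|\det(rI-F)|+r^2\operatorname{tr}N^*XN. \tag{18}$$

The letter $K$ and the symbols $O(\cdot)$ refer to constants depending only on the original $A,B,Q$ and on $c,\Sigma,\delta,\bar M$. They never depend on $k$ or $r$.

*Step 1: coordinates.* Fix $X=X_k$. Replace $A$ by $X^{1/2}AX^{-1/2}$, $B$ by $X^{1/2}B$, and every Hermitian form $Y$ by $X^{-1/2}YX^{-1/2}$. This preserves Eq.(6), the spectrum of $F$, and the values of $\gamma,\mu,U$. In these coordinates $X=I$, $\|B\|_F^2=\gamma$, and

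$$R\equiv R(X)=F+F^*+BB^*+Q\preceq cI.$$

It follows that $A+A^*\preceq(c+\gamma)I$. As $\operatorname{tr}A$ is invariant, $\|A+A^*\|_F\leqslant K(1+\gamma)$. Moreover, $\|A+A^*\|_F^2=2\|A\|_F^2+2\,\mathrm{Re}\operatorname{tr}A^2$, and $\operatorname{tr}A^2$ is invariant too. Hence, in the new coordinates,

$$\|A\|+\|F\|\leqslant K(1+\gamma). \tag{19}$$

*Step 2: resolvent bounds.* If $(zI-F)x=y+Bw$, substitution of $Fx$ gives a form of the return difference identity:

$$x^*Rx=2\,\mathrm{Re}\,z\,|x|^2-2\,\mathrm{Re}\,x^*y+x^*Qx+|w-B^*x|^2-|w|^2. \tag{20}$$

For $z=r$, this and $R\preceq cI$ yield $r|x|^2\leqslant2|x||y|+|w|^2$. Thus

$$\|(rI-F)^{-1}\|\leqslant2/r,\qquad \|N\|^2\leqslant1/r,\qquad \mu(r)\leqslant m.$$

The matrix $J=(\sigma_jI-F)(r_0I-F)^{-1}=I+(\sigma_j-r_0)(r_0I-F)^{-1}$ is therefore bounded. By Eq.(7), its eigenvalues have modulus at least $\delta/(\delta+2r_0)$. By Cramer's rule $J^{-1}$ is bounded. So are $\Psi_j=J^{-1}(r_0I-F)^{-1}$ and $\Psi_jB$.

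Let $Z=(c+1)I-R\succeq I$ and $\|Y\|_Z=(\operatorname{tr}Y^*ZY)^{1/2}$. Then

$$\|Y_1^*RY_2\|\leqslant(c+2)\|Y_1\|_Z\|Y_2\|_Z.$$

For $\mathrm{Re}\,z\geqslant0$, Eq.(20) gives $x^*Zx\leqslant(c+1)|x|^2+2|x||y|+|w|^2$. Consequently

$$\|\Psi_jY\|_Z\leqslant K\|Y\|_F,\qquad \|\Phi_jY\|_Z\leqslant K\|Y\|_Z,\qquad \|\Psi_jB\|_Z+\|N\|_Z\leqslant K. \tag{21}$$

The resolvent identity reads $(r-\sigma_j)\Psi_jN=\Psi_jB-N$, and $|r-\sigma_j|\geqslant r/2$. Hence, in the $Z$-norm,

$$\Psi_jN=O(1/r),\qquad \Phi_jN=-N+O(1/r),\qquad \Psi_j(B-rN)=N-\sigma_j\Psi_jN=N+O(1/r).$$

Since the factors of $\Theta_j$ commute, Eq.(21) gives, in the same norm,

$$\Theta_jB=O(1),\qquad \Theta_jN=O(1/r),\qquad \Theta_j(B-rN)=(-1)^{M-j}N+O(1/r).$$

Insert these into $S=\sum_ja_j\Theta_j^*R\Theta_j$ and put $\alpha=\sum_ja_j$. We obtain

$$\begin{gathered}B^*SB=O(1),\qquad \Delta\equiv B^*SN=O(1/r),\qquad N^*SN=O(1/r^2),\\ (B-rN)^*S(B-rN)=\alpha N^*RN+O(1/r).\end{gathered} \tag{22}$$

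*Step 3: the increment of $U$.* Choose $r_1\geqslant r_0$, independent of $k$, so that $\|\Delta\|\leqslant1/2$ for $r\geqslant r_1$. From $F_+=F-BB^*S$ we get

$$N_+=N(I+\Delta)^{-1},\qquad \det(rI-F_+)=\det(rI-F)\det(I+\Delta).$$

By Eq.(22), $2r\log|\det(I+\Delta)|=2r\,\mathrm{Re}\operatorname{tr}\Delta+O(1/r)$. Since $N^*X_+N\succeq0$, we also have

$$\begin{aligned}r^2\operatorname{tr}N_+^*X_+N_+&=\bigl(1+O(1/r)\bigr)\,r^2\operatorname{tr}N^*(X+S)N\\&=r^2\operatorname{tr}N^*XN+r^2\operatorname{tr}N^*SN+O(\mu(r)+1/r).\end{aligned}$$

The main terms of $U(X_+,r)-U(X,r)$ thus add up to

$$\operatorname{tr}B^*SB-2r\,\mathrm{Re}\operatorname{tr}B^*SN+r^2\operatorname{tr}N^*SN=\operatorname{tr}(B-rN)^*S(B-rN).$$

Using Eq.(22) once more,

$$U(X_+,r)-U(X,r)=\alpha\operatorname{tr}N^*RN+O(\mu(r)+1/r). \tag{23}$$

*Step 4: the sign of the main term.* Let $\zeta_1,\dots,\zeta_n$ be the eigenvalues of $F$. The numbers $r-\mathrm{Re}\,\zeta_i$ are at least $1$, and their sum is $nr-\mathrm{Re}\operatorname{tr}A+\gamma\geqslant\gamma$. Together with Eq.(19), this gives

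$$\max\{1,\gamma/n\}\leqslant|\det(rI-F)|\leqslant\bigl(r+K(1+\gamma)\bigr)^n. \tag{24}$$

The $m\times m$ matrix $\Gamma=I-B^*XN$ satisfies

$$(rI-A)N=B\Gamma,\qquad \det\Gamma=\det(rI-A)/\det(rI-F).$$

Both $\Gamma$ and $N^*QN$ are independent of the coordinates. In the original ones $\|(rI-A)^{-1}\|\leqslant1$, so $N^*QN\preceq K\Gamma^*\Gamma$. Also $|\det\Gamma|\leqslant n(2r)^n/\gamma$, so some unit vector $w$ has $|\Gamma w|^2\leqslant K(r^n/\gamma)^{2/m}$. Eq.(20) with $x=Nw$ and $y=0$ gives

$$w^*N^*RNw\leqslant-1+2\mu(r)+K(r^n/\gamma)^{2/m}.$$

Complete $w$ to an orthonormal basis. Each other basis vector contributes at most $c\|N\|^2\leqslant c/r$ to $\operatorname{tr}N^*RN$. With $\alpha_0=2\min_\Sigma\mathrm{Re}\,\sigma$, we have $\alpha_0\leqslant\alpha\leqslant K$, and Eq.(23) becomes

$$U(X_+,r)-U(X,r)\leqslant-\alpha_0+K\bigl(\mu(r)+1/r+(r^n/\gamma)^{2/m}\bigr). \tag{25}$$

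*Step 5: averaging.* Put $Y=(rI-F)^{-1}$ and $b_i=c/2-\mathrm{Re}\,\zeta_i\geqslant0$. We use $BB^*\preceq cI-F-F^*$ and Schur's inequality $\|Y\|_F^2\geqslant\sum_i|r-\zeta_i|^{-2}$. They give

$$\frac{\mu(r)}r=\operatorname{tr}YBB^*Y^*\leqslant2\,\mathrm{Re}\operatorname{tr}Y-(2r-c)\|Y\|_F^2\leqslant\sum_{i=1}^n\frac{2b_i}{|r-\zeta_i|^2}\leqslant\sum_{i=1}^n\frac{2b_i}{(r-c/2+b_i)^2}.$$

Therefore, wherever the eigenvalues lie,

$$\int_{r_1}^\infty\mu(r)\,\frac{dr}r\leqslant2n. \tag{26}$$

For $\ell>0$ define

$$V(X)=\frac1\ell\int_{r_1}^{r_1e^\ell}U(X,r)\,\frac{dr}r .$$

Let $K_\ell$ denote constants that may also depend on $\ell$. By Eqs.(25) and (26),

$$V(X_+)-V(X)\leqslant-\alpha_0+K/\ell+K_\ell\gamma^{-2/m}.$$

Fix $\ell$ with $K/\ell\leqslant\alpha_0/2$. Then there is $\bar\gamma$ such that $V(X_{k+1})\leqslant V(X_k)$ whenever $\gamma_k\geqslant\bar\gamma$. If $\gamma_k<\bar\gamma$, then $\gamma_{k+1}\leqslant\bar\gamma+K$ by Eq.(22). Finally, Eq.(24) and $0\leqslant\mu\leqslant m$ show that

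$$\gamma-K_\ell\log(2+\gamma)\leqslant V(X)\leqslant\gamma+K_\ell .$$

Hence $V(X_k)$ is bounded above, and so is $\gamma_k$.

Return to the original coordinates. By Eq.(19), the matrices $X_k^{1/2}A^jB$, $0\leqslant j<n$, are bounded. The columns of the matrices $A^jB$ span $\mathbb C^n$, so $\{X_k\}$ is bounded. $\square$

For convex systems we argue instead by rescaling, with an induction on the number of components that remain comparable to the largest one.

**Proposition 3.2** Under (C), with $0<\omega<1$, the sequence $\{y_t\}$ is bounded.

**Proof** *Step 1: behaviour of $T$ at infinity.* For $u\in D$, the vector $T(ru)/r$ is nonnegative and nonincreasing in $r>0$. Call its limit $T_\infty(u)$. We claim that

$$u_i\to u\text{ in }D,\quad r_i\to\infty\quad\Longrightarrow\quad T(r_iu_i)/r_i\to T_\infty(u). \tag{27}$$

For fixed $r$ and large $i$, $T(r_iu_i)/r_i\leqslant T(ru_i)/r\to T(ru)/r$. For fixed $\varepsilon\in(0,1)$ and large $i$, $u_i\geqslant(1-\varepsilon)u$, so

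$$T(r_iu_i)/r_i\geqslant T((1-\varepsilon)r_iu)/r_i\to(1-\varepsilon)T_\infty(u).$$

Letting $r\to\infty$ and $\varepsilon\to0$ proves Eq.(27).

*Step 2: limit sequences.* Let $\Omega$ be the set of all sequences $v=(v_j)_{j\geqslant0}$ of the form

$$v_j=\lim_{i\to\infty}y_{t_i+j}/r_i,\qquad r_i=\|y_{t_i}\|\to\infty.$$

It is closed under termwise limits by a diagonal argument. With $v$ it contains every normalized shift $(v_{p+j}/\|v_p\|)_{j\geqslant0}$. Each $v\in\Omega$ has the following properties.

(a) $\|v_0\|=1$ and $\theta v_j\leqslant v_{j+1}\leqslant\Lambda v_j$. In particular, all $v_j$ have the same nonempty support.

(b) Any $\bar M$ consecutive indices include a $j$ with $\|v_{j+1}\|\leqslant\rho\|v_j\|$.

(c) If $\lambda\geqslant1$ and $\lambda v_j\geqslant v_{j+1}$, then $\lambda v_{j+1}-v_{j+2}\geqslant\theta(\lambda v_j-v_{j+1})$.

Property (a) is inherited from $\{y_t\}$, and (b) follows from Eq.(16) at the outer indices.

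Property (c) needs an argument, because the matrices $H_t$ may be unbounded. Put $t=t_i+j$, and split $\lambda y_t-y_{t+1}=z^+-z^-$ into positive and negative parts. By hypothesis $z^-=o(r_i)$. Let $x$ be the current outer iterate, so that $H_t=T'(x)$. With $K=\Lambda^{\bar M}$,

$$x\leqslant\theta^{-\bar M}y_t,\qquad 0\leqslant z^-\leqslant y_{t+1}\leqslant Kx.$$

Along a subsequence, $x/r_i$ and $(x-z^-/K)/r_i$ converge in $D$ to the same limit. Eqs.(13) and (27) give

$$0\leqslant H_tz^-\leqslant K\bigl(T(x)-T(x-z^-/K)\bigr)=o(r_i).$$

By Eq.(15), $\lambda y_{t+1}-y_{t+2}\geqslant\theta z^+-o(r_i)$, which proves (c).

*Step 3: every $v\in\Omega$ tends to zero.* We use induction on the size of the support $\mathcal I$ of $v$. Let $\kappa_j$ be the least $\kappa\geqslant1$ with $v_{j+1}\leqslant\kappa v_j$. By (c), $\kappa_j$ decreases to a limit $\kappa\geqslant1$. If $\kappa=1$, then (b) gives $\|v_{j+\bar M}\|\leqslant\rho\kappa_j^{\bar M}\|v_j\|$, and $v_j\to0$.

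Suppose $\kappa>1$. Let $w\in\Omega$ be any limit of normalized shifts of $v$ with $p\to\infty$. We show that its support is strictly smaller than $\mathcal I$. Otherwise

$$\max_{h\in\mathcal I}\,(w_{j+1})_h/(w_j)_h=\kappa\qquad\text{for every }j.$$

By (c), the sets of maximizing components decrease with $j$. They are finite and nonempty, so they have a common element. Thus $w_j/\kappa^j$ decreases to a nonzero vector. Then $\|w_{j+1}\|/\|w_j\|\to\kappa>1$, contrary to (b).

For $|\mathcal I|=1$ this excludes $\kappa>1$ and starts the induction. In general, the induction hypothesis shows that every such $w$ tends to zero. Hence there is an integer $L$ such that every $p\geqslant L$ admits a $j\leqslant L$ with $\|v_{p+j}\|\leqslant\|v_p\|/2$. If there were no such $L$, a diagonal subsequence would produce a limit $w$ with $\|w_j\|\geqslant1/2$ for all $j$. Repeated halving, together with (a), gives $v_j\to0$.

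*Step 4: conclusion.* By the same diagonal argument, there is an integer $L$ such that $\|y_t\|\geqslant L$ implies $\|y_{t+j}\|\leqslant\|y_t\|/2$ for some $j\leqslant L$. Otherwise some $v\in\Omega$ would have $\|v_j\|\geqslant1/2$ for all $j$. Since one step increases the norm by a factor of at most $\Lambda$,

$$\|y_t\|\leqslant\Lambda^L\max\{\|y_0\|,\Lambda L\}\qquad\text{for all }t. \qquad\square$$

## 4 Convergence theorems and corollaries

**Theorem 4.1** Suppose that $(A,B)$ is stabilizable and $(C,A)$ is detectable. Let the numbers of inner steps satisfy Eq.(3) and the shifts satisfy Eq.(7). Then, for every $X_0\succeq0$, the Newton-ADI iterates defined by Eq.(6) converge to the stabilizing solution $X_*$ of Eq.(4). In particular, $A-GX_k$ is stable for all large $k$.

**Proof** We use the normalization $Q\succ0$, $X_0\succ0$. By Lemma 2.3 we may assume that $\{M_k\}$ is bounded.

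Suppose first that $(A,B)$ is controllable. By Proposition 3.1, $X_k$ and $F_k$ are bounded. By Eq.(7), so are all $\Psi_j$, $\Psi_j^{-1}$ and $\Theta_j$. Hence $W_k\succeq\eta X_{k+1}$ for some fixed $\eta\in(0,1)$, and Eq.(11) gives $c_{k+1}\leqslant(1-\eta)c_k$.

Put $Y_k=c_kX_k-R(X_k)\succeq0$. Then

$$X_{k+1}-X_k=c_k\Pi_k(X_k)-\Pi_k(Y_k).$$

Taking traces and summing shows that $\sum_k\operatorname{tr}\Pi_k(Y_k)<\infty$. Since $\Pi_k(Y_k)\succeq a_M\Psi_M^*Y_k\Psi_M$, we obtain $Y_k\to0$ and $R(X_k)\to0$. By Theorem 2.1, $X_k\to X_*$.

In general, choose coordinates in which

$$A=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix},$$

with $(A_{11},B_1)$ controllable and $A_{22}$ stable. We may also arrange that $(F_*)_{11}$ and $A_{22}$ have negative definite Hermitian parts.

All $F_k$ are block upper triangular. The $(1,1)$ blocks of $X_k$ therefore follow Eq.(6) for the data $A_{11},B_1,Q_{11}$, and Eq.(7) is inherited. The first part of the proof gives $E_{11}\to0$.

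For large $k$, the diagonal blocks of $\Phi$ consequently have norm at most some $\beta<1$, and those of $\Theta_j$ are bounded. The off-diagonal blocks are linear in $F_{12}$, and hence are $O(1+\|E_{12}\|)$. Since $(EGE)_{ih}=E_{i1}B_1B_1^*E_{1h}$, Eq.(10) gives

$$\|(E_+)_{12}\|\leqslant\beta^2\|E_{12}\|+o(1)(1+\|E_{12}\|).$$

Thus $E_{12}\to0$. Then Eq.(10) gives $\|(E_+)_{22}\|\leqslant\beta^2\|E_{22}\|+o(1)$, so $E_{22}\to0$ as well. $\square$

The exact Newton method does not have this property. For $R(X)=2X+3-X^2$ and $X_0=0$, it converges to $-1$, whereas $X_*=3$. At this $X_0$ the inner iteration diverges for every admissible shift, because $|\bar\sigma+1|>|\sigma-1|$. The truncated method nevertheless converges to $3$.

**Theorem 4.2** Suppose that (C) and Eq.(3) hold, and let $0<\omega<1$. Then, for every $x_0\geqslant a$, the iterates of Eq.(2) with $P_{kj}=P/\omega$ stay in $D$ and converge to $x_*$.

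**Proof** Invariance of $D$ follows from Eq.(14). By Lemma 2.3 we may assume that $\{M_k\}$ is bounded. By Proposition 3.2 there is $\eta\in(0,1)$ with $q\geqslant\eta y_t$ for all $t$. Eq.(15) with $\lambda=\lambda_t$ gives

$$\lambda_{t+1}-1\leqslant(1-\eta)(\lambda_t-1).$$

So $\prod_t\lambda_t$ is finite. The vectors $y_t/\prod_{j<t}\lambda_j$ are nonnegative and nonincreasing, and therefore $y_t$ converges. Since $y_{t+1}=T(y_t)$ at every outer index, the limit is a zero of $f$ in $D$, and so equals $x_*$. $\square$

The separation in Eq.(7) can be secured before the iteration starts.

**Corollary 4.3** Suppose that $(A,B)$ is stabilizable, $(C,A)$ is detectable and Eq.(3) holds. Let $X_0\succeq0$ and $c\geqslant0$ satisfy $R(X_0)\preceq cX_0$; such a $c$ exists whenever $X_0\succ0$. Then the Newton-ADI method is well defined and converges to $X_*$ for any shifts taken from a compact subset of $\{\mathrm{Re}\,\sigma>c/2\}$.

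**Proof** The normalization only increases $X_0$, so $c_0\leqslant c$. By induction and Eq.(11), every step is defined and $\operatorname{spec}F_k\subset\{\mathrm{Re}\,z\leqslant c/2\}$. Thus Eq.(7) holds. $\square$

**Corollary 4.4** Under the assumptions of Theorem 4.1 or Theorem 4.2, the convergence is eventually Q-linear in a suitable norm, and it is Q-superlinear if $M_k\to\infty$. The choice

$$M_k=1+\bigl\lceil(\max\{0,-\log\|f(x_k)\|\})^2\bigr\rceil$$

satisfies Eq.(3). It gives Q-quadratic convergence if $f'$ is Lipschitz near $x_*$, as it always is for Eq.(4).

**Proof** Apply Eq.(17). For the displayed choice and large $k$, we have $\beta^{M_k}\leqslant\|f(x_k)\|=O(\|x_k-x_*\|)$. $\square$

**Example 4.5** Theorem 4.2 fails for $\omega=1$. Let $h(t)=|t|$ for $|t|\geqslant1$ and $h(t)=(1+t^2)/2$ otherwise. Put

$$g(\xi,\eta)=\tfrac12\bigl(\xi+\eta-h(\xi-\eta)\bigr).$$

This function is continuously differentiable, concave and nondecreasing in each variable. It equals $\min\{\xi,\eta\}$ when $|\xi-\eta|\geqslant1$. The map

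$$f(u,v)=\bigl(u-1-g(u/2,2v),\ v-1-u\bigr)$$

satisfies (C) with $a=0$, $P=I$ and $x_*=(2,3)$.

Take $\omega=1$, $M_k=2$ and $x_0=(9,0)$. If $x_k$ lies in the region $u/2-2v>1$, each inner step is $(u,v)\mapsto(1+2v,1+u)$. The outer step is then $(u,v)\mapsto(2u+3,2v+2)$. By induction,

$$x_k=(12\cdot2^k-3,\ 2\cdot2^k-2),$$

which stays in that region and diverges. Newton's method fails too, since its first step lands on $(-3,-2)$, a zero of $f$ outside $D$. For every $\omega\in(0,1)$, Theorem 4.2 gives convergence to $(2,3)$.

**Remark** The warm start enters through Eqs.(8), (9) and (15). Theorem 4.1 makes no claim about the variant that restarts the ADI iteration from the zero matrix, which corresponds to $s_k^0=-X_k$. The proofs are finite-dimensional and give no dimension-independent bound on the length of the initial phase. We do not know whether Eq.(3) can be dropped.
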